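# A Short Proof of the Lyapunov Hold-Length Bound for Coarse-Grained Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single vehicle can smooth traffic flow even when its driver receives a new instruction only every $\Delta$ seconds. For linearized traffic, Li, Dong and Wu bound the admissible hold length $\Delta$ in terms of a quadratic Lyapunov function of the continuously controlled system, up to an unspecified constant $c'$. This article gives a short proof of their bound. The Lyapunov function is evaluated at the closed-loop vector field instead of the state, after which one identity and the Cauchy–Schwarz inequality give the stability condition. The proof yields exponential stability for periodic and aperiodic updates with every $c'<1$, and with $c'=1$ when the open-loop matrix is nonzero. Scalar examples show that no larger constant is valid for all linear systems. Extensions treat magnitude error and, under a stricter hold length, reaction delay.

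## I. INTRODUCTION

Stop-and-go waves waste time and fuel, and field experiments show that one automated vehicle can damp them [2]. *Coarse-grained guidance* seeks the same effect from a human driver, who follows an instruction that stays fixed between updates. The basic design question is how long an instruction may be held.

Li, Dong and Wu [1] study this question for the linearized system $\dot x(t)=Ax(t)+A_1x(t_k)$. Their main result, the Lyapunov bound [1, Prop. 1], assumes that the continuously controlled system has a Lyapunov function $V(x)=x^\top Px$ with $\dot V=-x^\top Qx$ and $P,Q>0$. It asserts asymptotic stability, for some $c'>0$, whenever

$$
\Delta\le c'\Delta_0,\qquad \Delta_0:=\frac{\sigma_{\min}(Q)}{\sigma_{\max}(P)\,\big(\sigma_{\max}(A)+\sigma_{\max}(A_1)\big)^2}. \tag{1}
$$

The usual proofs of such bounds follow $V(x)$. Holding the control perturbs $\dot V$, and the work lies in comparing the hold error $x(t)-x(t_k)$ with the state. This article follows $V\big((A+A_1)x\big)$ instead. The dissipation is then expressed in $\dot x$, and the hold error is simply the integral of $\dot x$. No comparison with the state is needed.

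The contributions are as follows, all for linear dynamics under the Lyapunov hypothesis above:

- We prove exponential stability under the single condition $\Delta\,\sigma_{\max}\big(A_1^\top P(A+A_1)\big)<\sigma_{\min}(Q)$. This gives (1) at once for every $c'<1$, and for $c'=1$ if $A\ne0$.
- We show that these constants are the best possible over all linear systems. They also hold for the transposed Lyapunov equation used in the experiments of [1].
- We derive stability estimates under magnitude error, and under reaction delays of at most $\Sigma$ when $\Delta+\Sigma<\Delta_0/2$.

The proof of (1) is entirely contained in Sec. V-A.

## II. RELATED WORK

### A. Guiding drivers with piecewise-constant control

Zheng, Wang and Li [3] analyze continuous control of one vehicle on a ring road under the Optimal Velocity Model (OVM) [4]. Sridhar and Wu [5] introduce piecewise-constant policies for human drivers, and [1] combines the two settings. Its proof of (1) adapts an argument of Clarke [6]. Besides (1), that paper applies a linear matrix inequality (LMI) criterion due to Fridman, which we neither use nor reprove.

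### B. Explicit bounds for sampled-data systems

Stability under fast sampling is classical; see the survey [7] and the explicit formulas in [8]. The shortest earlier route to (1) that we know is Tabuada's [9], which bounds the ratio of the hold error to the state. Bourdin and Trélat [10, Lemma 1] use an estimate of the same type. Sec. V-C compares that route with ours.

Another line of work controls the hold error by integrals of $\dot x$. It uses operator gains and passivity [11], [12], Wirtinger's inequality [13], or Lyapunov–Krasovskii functionals [14], and leads to conditions that are checked numerically. Our argument is closest to this line, in particular to Fridman's functional [14]. As in Seuret [15], we compare values across a holding period instead of requiring a pointwise negative derivative.

### C. Krasovskii's method and Opial's inequality

Both of our ingredients are known. Taking a quadratic form of the vector field as a Lyapunov function is Krasovskii's method [16], and related storage functions have been used in sampled-data design [17]. Estimate (6) below is the one-endpoint form of Opial's inequality [18], [19], and the one-line derivation we include is due to Mallows [20]. We are not aware of an earlier use of the two together to obtain (1) or its optimal constant.

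## III. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, so that $\|M\|=\sigma_{\max}(M)$.

Consider $n\ge2$ vehicles on a ring road. Let $\tilde s_i$ and $\tilde v_i$ be the deviations of spacing and velocity from uniform flow, with indices taken modulo $n$. In the linearized OVM, an unguided vehicle obeys

$$
\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i,\qquad \dot{\tilde v}_i=a_1\tilde s_i-a_2\tilde v_i+a_3\tilde v_{i-1},
$$

with constants $a_1,a_2,a_3$. The spacing deviations sum to zero. As in [1, Sec. VII-B], we eliminate one of them and collect the remaining deviations in a state vector $x$.

## IV. COARSE-GRAINED GUIDANCE MODELING

A *schedule with hold length $\Delta$* is a sequence $0=t_0<t_1<\cdots$ with $t_k\to\infty$ and $t_{k+1}-t_k\le\Delta$. The guided vehicle applies the acceleration $-Kx(t_k)$ until the next update. The state is continuous and satisfies

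$$
\dot x(t)=Ax(t)+A_1x(t_k),\qquad t\in[t_k,t_{k+1}), \tag{2}
$$

where $A_1=-BK$ and $B$ selects the guided vehicle's acceleration. From now on, $A$ and $A_1$ may be any real square matrices of the same size.

Put $F=A+A_1$ and $V(x)=x^\top Px$, with $P,Q$ symmetric and positive definite. The hypothesis that $\dot V=-x^\top Qx$ along $\dot x=Fx$ is the Lyapunov equation

$$
F^\top P+PF=-Q. \tag{3}
$$

It makes $F$ invertible, since $Fx=0$ implies $x^\top Qx=0$. Hence $x\mapsto V(Fx)$ is also a positive definite quadratic form.

## V. LYAPUNOV ANALYSIS

### A. A Lyapunov bound

**Proposition 1.** *Let $P,Q>0$ satisfy (3), put $G=A_1^\top PF$, and suppose that*

$$
\eta:=\sigma_{\min}(Q)-\Delta\|G\|>0. \tag{4}
$$

*Then (2) is globally exponentially stable for every schedule with hold length $\Delta$. More precisely,*

$$
V(Fx(t))\le e^{-2\lambda t}\,V(Fx(0)),\qquad \lambda=\frac{\eta\, e^{-2\|A\|\Delta}}{2\|P\|}.
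$$

*Proof.* Fix $t\in[t_k,t_{k+1}]$, and let $w(s)=x(s)-x(t_k)$ be the hold error. Equation (2) says that $Fx=\dot x+A_1w$. By (3),

$$
\frac{d}{ds}V(Fx)=2(\dot x+A_1w)^\top PF\dot x=-\dot x^\top Q\dot x+2w^\top G\dot x. \tag{5}
$$

The arc length $\ell(s)=\int_{t_k}^s\|\dot x\|$ satisfies $\|w\|\le\ell$. By Cauchy–Schwarz,

$$
2\int_{t_k}^t\|w\|\,\|\dot x\|\le\int_{t_k}^t2\ell\dot\ell=\ell(t)^2\le\Delta\int_{t_k}^t\|\dot x\|^2. \tag{6}
$$

Integrating (5) therefore gives

$$
V(Fx(t))-V(Fx(t_k))\le-\eta\int_{t_k}^t\|\dot x\|^2. \tag{7}
$$

It remains to read off a rate. Within the period $\ddot x=A\dot x$, so $Fx(t_k)=e^{-A(s-t_k)}\dot x(s)$ and $V(Fx(t_k))\le\|P\|e^{2\|A\|\Delta}\|\dot x(s)\|^2$. Substituting into (7),

$$
V(Fx(t))\le\big(1-2\lambda(t-t_k)\big)V(Fx(t_k))\le e^{-2\lambda(t-t_k)}V(Fx(t_k)). \tag{8}
$$

Applying (8) on successive periods proves the claim. ∎

**Corollary 1 (the bound of [1, Prop. 1]).** *Let $P,Q>0$ satisfy (3). Then (2) is globally exponentially stable for every schedule with hold length $\Delta\le c'\Delta_0$, for any $c'\in(0,1)$. If $A\neq0$, one may take $c'=1$.*

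*Proof.* Since $\|G\|\le\|P\|\,\|A_1\|\,(\|A\|+\|A_1\|)$, we have

$$
\Delta\|G\|\le c'\,\frac{\|A_1\|}{\|A\|+\|A_1\|}\,\sigma_{\min}(Q)<\sigma_{\min}(Q).
$$

This is (4). ∎

Condition (4) also separates the roles of the matrices in (1). One of the two factors $\|A\|+\|A_1\|$ stands for the held feedback $A_1$ alone, and the other stands for the closed-loop matrix $F$.

### B. The transposed Lyapunov equation

The statement of [1, Prop. 1] also displays the equation

$$
FP+PF^\top=-Q, \tag{9}
$$

and the experiments there compute $P$ from it. In general (3) and (9) have different solutions. Either equation suffices on its own.

**Corollary 2.** *Let $P,Q>0$ satisfy (9). If $\Delta\|A_1PF^\top\|<\sigma_{\min}(Q)$, then (2) is globally exponentially stable for every schedule with hold length $\Delta$. In particular, Corollary 1 holds with (9) in place of (3).*

*Proof.* For $0\le\tau\le\Delta$, put $W=\int_0^\tau e^{As}ds$. Holding the control for time $\tau$ multiplies the state of (2) by $M=I+WF$. For the system with matrices $(A^\top,A_1^\top)$, it multiplies the state by $I+W^\top F^\top$. It therefore multiplies $y=F^\top x$ by $I+F^\top W^\top=M^\top$.

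Proposition 1 applies to this transposed system, and $F^\top$ is invertible. So (8) gives $V(M^\top y)\le e^{-2\lambda\tau}V(y)$ for all $y$, with some $\lambda>0$ independent of $\tau$. A matrix and its transpose have the same norm, hence

$$
\|P^{-1/2}MP^{1/2}\|=\|P^{1/2}M^\top P^{-1/2}\|\le e^{-\lambda\tau}.
$$

Thus $\|P^{-1/2}x(t)\|\le e^{-\lambda t}\|P^{-1/2}x(0)\|$ along (2). Finally, the bound on $\|G\|$ used in Corollary 1 also holds for $\|A_1PF^\top\|$. ∎

### C. Comparison with earlier arguments

Along (2), the original Lyapunov function satisfies

$$
\frac{d}{dt}V(x)=-x^\top Qx-2x^\top PA_1w .
$$

Here the dissipation involves $x$, while $w$ is an integral of $\dot x$. A separate argument must connect the two.

- The proof in [1] expands the increment of $V$ by the mean value theorem and bounds the perturbation terms separately. These bounds involve $\max_s\|x(s)\|$, which must still be compared with $\|x(t_k)\|$.
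- The route through [9] derives a Riccati differential inequality for $\|w\|/\|x\|$. With $L=\|A\|+\|A_1\|$, a comparison lemma gives $\|w\|\le\frac{L\Delta}{1-L\Delta}\|x\|$, provided $L\Delta<1$. Substituting this and using $\sigma_{\min}(Q)\le2\|P\|L$ yields (1) for $c'<1/4$.

In (5), the dissipation already involves $\dot x$, so the connecting argument disappears. There is no expansion, no comparison lemma and no preliminary restriction on $L\Delta$. The matrix exponential enters only the decay rate and has no effect on the admissible hold length.

In hindsight, (7) can also be obtained from the functional of [14] by choosing its two weights to be $F^\top PF$ and $\|G\|I$. With this choice, neither the functional nor its slack matrices and LMIs are needed.

## VI. EXTENSIONS TO HUMAN ERRORS

We now consider the two kinds of driver error modeled in [1, Sec. VI]. The estimates below have their own constants and are not restatements of the corresponding results there. They are not needed for (1).

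### A. Magnitude error

Add a term $B_dd(t)$ to the right-hand side of (2), where $d$ is measurable and locally bounded.

**Proposition 2.** *Assume the hypotheses of Proposition 1. Put $R=P^{1/2}F$, $\kappa=\|R\|\|R^{-1}\|$ and $\gamma=\kappa\|B_d\|e^{(\|A\|+\lambda)\Delta}$. Then*

$$
\|x(t)\|\le\kappa e^{-\lambda t}\|x(0)\|+\gamma\int_0^te^{-\lambda(t-s)}\|d(s)\|\,ds. \tag{10}
$$

*If $\|d(t)\|\le\bar d$ for all $t$, then $\limsup_{t\to\infty}\|x(t)\|\le\gamma\bar d/\lambda$. If $\|d(t)\|\le\bar d\,\|x(t)\|$ for all $t$ and $\gamma\bar d<\lambda$, then $x$ decays exponentially.*

*Proof.* On one period, $x(t)$ is the unperturbed solution from $x(t_k)$ plus $\int_{t_k}^te^{A(t-s)}B_dd(s)\,ds$. By (8),

$$
\|Rx(t)\|\le e^{-\lambda(t-t_k)}\|Rx(t_k)\|+\|R\|\|B_d\|e^{(\|A\|+\lambda)\Delta}\int_{t_k}^te^{-\lambda(t-s)}\|d(s)\|\,ds .
$$

Iterating and using $\|x\|\le\|R^{-1}\|\|Rx\|$ gives (10), from which the first consequence is immediate. For the second, Grönwall's inequality applied to $e^{\lambda t}\|x(t)\|$ gives $\|x(t)\|\le\kappa e^{-(\lambda-\gamma\bar d)t}\|x(0)\|$. ∎

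### B. Reaction delay

Suppose the driver adopts each instruction at most $\Sigma$ seconds after it is issued. The sample in use is then at most $h=\Delta+\Sigma$ seconds old. This is a special case of

$$
\dot x(t)=Ax(t)+A_1x(t-\tau(t)),\qquad 0\le\tau(t)\le h, \tag{11}
$$

with $\tau$ measurable and a continuous initial history on $[-h,0]$.

**Proposition 3.** *Let $P,Q>0$ satisfy (3). If $2h\|G\|<\sigma_{\min}(Q)$, then (11) is exponentially stable. In particular, this holds when $\Delta<\Delta_0/2-\Sigma$.*

*Proof.* For almost every $t\ge h$, identity (5) holds with $w(t)=x(t)-x(t-\tau(t))$. Put $J(t)=\int_{t-h}^t\|\dot x\|^2$. Then $\|w\|^2\le hJ$, and so $2\|w\|\|\dot x\|\le h\|\dot x\|^2+J$.

Choose $\rho>\|G\|$ with $h(\|G\|+\rho)<\sigma_{\min}(Q)$, and add the standard delay term [21]:

$$
E(t)=V(Fx(t))+\rho\int_{t-h}^t(s-t+h)\|\dot x(s)\|^2ds .
$$

The integral has derivative $h\|\dot x\|^2-J$, so

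$$
\dot E\le-\big(\sigma_{\min}(Q)-h\|G\|-h\rho\big)\|\dot x\|^2-(\rho-\|G\|)J .
$$

Since $Fx=\dot x+A_1w$, we also have $E\le2\|P\|\big(\|\dot x\|^2+h\|A_1\|^2J\big)+\rho hJ$. Hence $\dot E\le-\mu E$ for some $\mu>0$ that does not depend on $\tau(\cdot)$.

On $[0,h]$, Grönwall's inequality bounds $x$ and $\dot x$ by a constant times the supremum norm of the history. This proves exponential stability. The last claim follows from $\|G\|\le\sigma_{\min}(Q)/\Delta_0$. ∎

The hold length thus decreases linearly with the delay, as in [1, Prop. 5]. The additional assumption on $\dot x$ made there is not required.

## VII. TIGHTNESS ANALYSIS

### A. Can the constant be improved?

**Proposition 4.** *The bound (1) with $c'=1$ fails to ensure asymptotic stability for a system with $A=0$. For each $c'>1$, it fails for a system with $A\ne0$.*

*Proof.* Take the scalar system with $A=a\in[0,1)$ and $A_1=-1$. Then $P=1$ and $Q=2(1-a)$ satisfy both (3) and (9), and $\Delta_0=2(1-a)/(1+a)^2$. With periodic updates and $\Delta=c'\Delta_0$, each period multiplies the state by

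$$
M=1-(1-a)\int_0^\Delta e^{as}ds\le1-2c'\Big(\frac{1-a}{1+a}\Big)^2 .
$$

If $a=0$ and $c'=1$, then $M=-1$ and the state does not converge. If $c'>1$, then $M<-1$ for all sufficiently small $a>0$. ∎

For $a=0$, condition (4) reads $\Delta<2$, which is exactly the range of stabilizing periods.

### B. What does this imply for the ring road?

The experiments of [1] solve (9) and set $c'=1$. The ring-road matrix $A$ is nonzero, so Corollary 2 shows that this choice gives a valid lower bound on the largest stabilizing hold length of the linearized model. The reported values of the bound remain far below the simulated hold limits. By Proposition 4, a constant valid for all linear systems cannot close that gap. These conclusions do not address collisions or large deviations from equilibrium.

## VIII. CONCLUSION

This article proves the Lyapunov bound of [1] by applying the given Lyapunov function to $(A+A_1)x$. The resulting identity pairs the hold error with its own derivative, and one integration gives the bound with its optimal universal constant.

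Two questions remain for future work. The first is how closely (4), optimized over $P$ and $Q$, approaches the LMI estimates on the ring road. The second is whether the factor $1/2$ in Proposition 3 can be removed in the limit of small reaction delay.
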